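# MIXTURE MODELS, MISSPECIFICATION AND THE HELLINGER DISTANCE

Claude

*Autonomous unpublished manuscript*

In a misspecified convex model the maximum likelihood estimator (MLE) is usually studied through a divergence weighted by the true distribution, because the basic inequality for the Hellinger distance breaks down. We ask in which models it does not. It holds for every true distribution if and only if passing from true to pseudo-true densities never increases Hellinger distances. Our main result determines all location mixture models on $\mathbb R^d$ with this property, without any assumption on the error density. Up to a shift, the error must be a Lévy process at an exponential time or, only when $d=1$, a geometric sum built from tilted hyperbolic secant variables. Thus exponential, Laplace and Cauchy errors qualify, whereas Gaussian, logistic and all other Student errors do not. In the models that qualify we obtain Hellinger rates under misspecification and, for continuous kernels vanishing at infinity, uniqueness and finite-sample stability of the MLE.

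*Key words and phrases.* Convex models, maximum likelihood, misspecification, deconvolution, geometric infinite divisibility, indefinite inner product.

**1. Introduction.** Let $X_1,\dots,X_n$ be independent observations from a distribution $Q$ with density $q$ relative to a $\sigma$-finite measure $\mu$, and let $Q_n$ be their empirical distribution. We fit a convex set $\mathscr P$ of probability densities which need not contain $q$. The target of a MLE $\hat p$ is then a *pseudo-true density*, that is, an element $p_0\in\mathscr P$ which is positive $Q$-almost surely and satisfies $\int\log(p_0/p)\,dQ\ge0$ for all $p\in\mathscr P$.

Write $\mathscr C=\{cp:\ c\ge0,\ p\in\mathscr P\}$ for the cone generated by the model. Convexity gives

$$\int \frac f{p_0}\,dQ\le\int f\,d\mu,\qquad f\in\mathscr C \tag{1.1}$$

[see Patilea (2001), Lemma 2.1].

Let $h^2(p,p')=1-\int\sqrt{pp'}\,d\mu$ be the squared Hellinger distance. The Hellinger theory of the MLE [see van de Geer (2000)] rests on the relation

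$$h^2(p,p_0)\le\int\Big(1-\sqrt{\frac p{p_0}}\Big)\,dQ,\qquad p\in\mathscr P, \tag{1.2}$$

which is an identity when $q=p_0$. Patilea (2001) pointed out that the usual basic inequalities are in general lost under misspecification. He recovered (1.2) in every convex model by replacing its left-hand side with

$$h_0^2(p,p_0)=\frac12\int\Big(\sqrt{\frac p{p_0}}-1\Big)^2dQ .$$

Weighted distances of this kind are also used in the Bayesian theory of Kleijn and van der Vaart (2006).

The replacement has a cost, since $h_0$ ignores whatever mass the fitted densities put outside the support of $Q$. For instance, take all mixtures of uniform distributions on intervals of length one, and let $Q$ be uniform on $[0,1/2]$. The uniform densities on $[0,1]$ and on $[-1/2,1/2]$ are both pseudo-true. For this pair $h_0=0$, while $h^2=1/2$.

Our question is therefore: *in which convex models does* (1.2) *hold for every true distribution?* We show that these are the models in which

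$$h(p_0,p_0')\le h(q,q') \tag{1.3}$$

whenever $p_0$ and $p_0'$ are pseudo-true for $q$ and $q'$. Equivalently, the square roots of the elements of $\mathscr C$ form a convex cone. This reduction is elementary. The main work is to find the mixture models that meet the condition, and we do so completely for location mixtures, hence also for scale mixtures on $(0,\infty)$.

Earlier results of the type (1.3) that we know of concern monotone densities. Marshall (1970) proved a contraction property for distribution functions, which Patilea [(2001), Lemma 5.5] extended to misspecification. The closest work is that of Eggermont and LaRiccia (2000), who showed that the projection on decreasing densities contracts the Hellinger distance and the Kullback–Leibler divergence; see Jankowski and Wellner (2009) for the discrete case. After a logarithmic change of variable, the monotone model is a single entry of our classification, the one with exponential errors. For log-concave densities, which do not form a convex model, Barber and Samworth (2021) obtained local Hölder continuity of the projection. We are not aware of an earlier converse or classification.

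Section 2 treats general convex models. The classification is stated in Section 3 and proved in Section 4. Section 5 contains examples and consequences for the nonparametric MLE. Two approximation arguments are left to the Appendix.

**2. Root-convex models.** We call $\mathscr P$ *root-convex* if

$$(\sqrt f+\sqrt g)^2\in\mathscr C\qquad\text{for all } f,g\in\mathscr C .$$

A pseudo-true density need not exist [see, e.g., Lardy, Grünwald and Harremoës (2024)]. To keep statements about all $q$ from being vacuous we use the following condition.

(E) $\mathscr P$ is closed in $L_1(\mu)$, and every density bounded above by an element of $\mathscr C$ has a pseudo-true density.

Below, $(q,p_0)$ and $(q',p_0')$ range over all pairs formed by a density and one of its pseudo-true densities. Every $p\in\mathscr P$ is pseudo-true for itself.

PROPOSITION 2.1. *Consider the following properties of a convex model:*

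(a) *$\mathscr P$ is root-convex;*

(b) (1.2) *holds for every pair $(q,p_0)$;*

(c) (1.3) *holds for any two pairs.*

*Then* (a) $\Rightarrow$ (b) $\Rightarrow$ (c). *Under* (E) *the three are equivalent.*

PROOF. Assume (a) and apply (1.1) to $f=(\sqrt{p_0}+t\sqrt p)^2$, $t>0$. This gives

$$2t\int\sqrt{p/p_0}\,dQ\le 2t\int\sqrt{pp_0}\,d\mu+t^2 .$$

Dividing by $2t$ and letting $t\downarrow0$, we get

$$\int\sqrt{p/p_0}\,dQ\le\int\sqrt{pp_0}\,d\mu, \tag{2.1}$$

which is (1.2).

Assume (b). Both $p_0$ and $p_0'$ are positive almost everywhere on $\{qq'>0\}$. By the Cauchy–Schwarz inequality and (2.1),

$$\int\sqrt{qq'}\,d\mu\le\Big(\int\sqrt{p_0'/p_0}\,dQ\Big)^{1/2}\Big(\int\sqrt{p_0/p_0'}\,dQ'\Big)^{1/2}\le\int\sqrt{p_0p_0'}\,d\mu .$$

Finally assume (c) and (E). Let $q$ be a density with $\sqrt q=a\sqrt p+b\sqrt{p'}$, where $a,b\geq0$ and $p,p'\in\mathscr P$. By (E) it has a pseudo-true density $p_0$. By (c), $\int\sqrt{p_0p}\,d\mu\ge\int\sqrt{qp}\,d\mu$, and likewise for $p'$. Adding these inequalities with weights $a$ and $b$ gives $\int\sqrt{p_0q}\,d\mu\ge1$. Hence $q=p_0\in\mathscr P$, which proves (a). □

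In a root-convex model the pseudo-true density is thus unique $\mu$-almost everywhere, and not only $Q$-almost surely. Moreover, the rates known for $h_0$ become Hellinger rates. When speaking of a MLE we fix versions of the densities that form a convex set of functions.

COROLLARY 2.2. *In a root-convex model,*

$$h^2(\hat p,p_0)\le\int\Big(1-\frac{2\hat p}{\hat p+p_0}\Big)dQ\le\int\frac{2\hat p}{\hat p+p_0}\,d(Q_n-Q). \tag{2.2}$$

*If the entropy conditions of Proposition* 4.1 *of Patilea* (2001) *hold with rate $\delta_n$, then $h^2(\hat p,p_0)=O_{\mathbf P}(\delta_n^2)$.*

PROOF. The first inequality follows from (1.2) and $2r/(1+r)\le\sqrt r$. The likelihood of $\hat p$ is at least that of $(\hat p+p_0)/2$. Hence $\int2\hat p/(\hat p+p_0)\,dQ_n\ge1$ by Jensen's inequality, which gives the second. Under the stated conditions the middle term of (2.2) is $O_{\mathbf P}(\delta_n^2)$, by Corollary 4.2 of Patilea (2001). □

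The entropy conditions hold, in particular, in the following situation. Let $H_B$ be the $L_2(Q)$ bracketing entropy of $\{2p/(p+p_0):p\in\mathscr P\}$. It suffices to have a function $\Phi$ such that $\Phi(\delta)/\delta^2$ is nonincreasing and

$$\Phi(\delta)\ge\delta\vee\int_0^\delta H_B^{1/2}(u)\,du,\qquad \sqrt n\,\delta_n^2\ge\Phi(\delta_n). \tag{2.3}$$

Next consider the Kullback–Leibler divergence $K(p,p')=\int p\log(p/p')\,d\mu$. The role of geometric means in reverse information projections is well known [see Csiszár and Matúš (2003)]. We need the following form of it.

PROPOSITION 2.3. *Under* (E), *the inequality $K(p_0,p_0')\le K(q,q')$ holds for any two pairs if and only if $\sqrt{fg}\in\mathscr C$ for all $f,g\in\mathscr C$. Such a model is root-convex.*

PROOF. Suppose $\mathscr C$ is closed under geometric means. By iteration and closedness, $f^{1-t}g^t\in\mathscr C$ for all $t\in(0,1)$. Hölder's inequality and (1.1) give

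$$\int q^{1-t}(q')^t\,d\mu\le\Big(\int (p_0'/p_0)^t\,dQ\Big)^{1-t}\Big(\int (p_0/p_0')^{1-t}\,dQ'\Big)^{t}\le\int p_0^{1-t}(p_0')^t\,d\mu .$$

By monotone convergence, $t^{-1}(1-\int p^{1-t}(p')^t\,d\mu)\to K(p,p')$ as $t\downarrow0$, for any two densities. The inequality follows.

Conversely, let $p,p'\in\mathscr P$ with $z=\int\sqrt{pp'}\,d\mu>0$, and put $q=\sqrt{pp'}/z$. For every density $r$,

$$K(r,p)+K(r,p')=2K(r,q)-2\log z .$$

By assumption the left-hand side is no larger at $r=p_0$ than at $r=q$. Thus $q=p_0\in\mathscr P$.

The last assertion follows from $(\sqrt f+\sqrt g)^2=f+g+2\sqrt{fg}$. □

Models with finitely many components show, in a simple setting, the argument behind the main theorem. The first step of the next proof is analogous to the description of doubly autoparallel families by Ohara and Ishi (2018).

PROPOSITION 2.4. *The convex hull of finitely many densities is root-convex if and only if its cone has the following form. There are densities $\pi_1,\dots,\pi_m$ with disjoint supports, and $\mathscr C$ consists of the sums $\sum x_i\pi_i$ with $x\in[0,\infty)^m$ subject to finitely many inequalities of the type*

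$$x_i\ge\sum_{j\ne i}c_jx_j,\qquad c_j\ge0 .$$

PROOF. Such a cone is closed under geometric means, by the Cauchy–Schwarz inequality, and hence is root-convex.

Conversely, let $\bar p$ be the average of the components. Let $L$ be the linear span of $\{p/\bar p:p\in\mathscr P\}$, a finite-dimensional space of bounded functions on $\{\bar p>0\}$. For $r\in L$ and small $|t|$ we have $(1+tr)\bar p\in\mathscr C$, so root-convexity gives $\sqrt{1+tr}\in L$. Differentiating twice, we get $r^2\in L$. Hence $L$ is an algebra, and is spanned by the indicators of a finite partition. This identifies $\mathscr C$ with a full-dimensional polyhedral cone in $[0,\infty)^m$.

Let $\sum g_ix_i\ge0$ define a facet that does not lie in a coordinate hyperplane. A point $x$ in its relative interior has positive coordinates. If $\sum g_iv_i=0$, then $x\pm tv$ lie in the cone for small $t$, and so does

$$(\sqrt{x+tv}+\sqrt{x-tv})^2=4x-t^2v^2/x+O(t^4).$$

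Therefore $\sum g_iv_i^2/x_i\le0$ for all $v$ in a hyperplane. At most one $g_i$ can then be positive, and one must be because $\sum g_ix_i=0$. □

**3. Location mixtures.** Let $k$ be any probability density on $\mathbb R^d$, with characteristic function $\varphi$, and let

$$\mathscr P_k=\{k*\theta:\ \theta\text{ a probability on }\mathbb R^d\}.$$

This is the deconvolution model with error density $k$. Its cone $\mathscr C_k$ is obtained by letting $\theta$ range over finite nonnegative measures.

LEMMA 3.1. *The model $\mathscr P_k$ satisfies* (E).

PROOF. See the Appendix.

We introduce two types of random vectors. In each definition all the ingredients are independent.

*Type A.* $Z=L_\tau$, where $(L_t)$ is a Lévy process in $\mathbb R^d$ started at the origin and $\tau$ is standard exponential. These are the geometrically infinitely divisible laws of Klebanov, Maniya and Melamed (1984).

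*Type B.* Here $d=1$ and

$$Z=H_0+\sum_{j=1}^N(H_j+Y_j).$$

The index $N$ is geometric, with $\mathbf P(N=j)=(1-\rho)\rho^j$ for $j\ge0$ and some $\rho\in[0,1)$. The $Y_j$ have an arbitrary common law $\nu$. For some $b>0$ and $|\gamma|<\pi/2$, each $H_j/b$ has the tilted hyperbolic secant density

$$\frac{e^{-\gamma s}\cos\gamma}{2\cosh(\pi s/2)},\qquad s\in\mathbb R. \tag{3.1}$$

In terms of characteristic functions,

$$\varphi_Z=\frac{(1-\rho)\varphi_H}{1-\rho\,\varphi_H\varphi_Y},\qquad \varphi_H(\omega)=\frac{\cos\gamma}{\cosh(b\omega+i\gamma)}. \tag{3.2}$$

THEOREM 3.2. *For a probability density $k$ on $\mathbb R^d$ the following are equivalent.*

(i) *In $\mathscr P_k$, inequality* (1.2) *holds for every pair $(q,p_0)$.*

(ii) *In $\mathscr P_k$, $h(p_0,p_0')\le h(q,q')$ for any two pairs.*

(iii) *In $\mathscr P_k$, $K(p_0,p_0')\le K(q,q')$ for any two pairs.*

(iv) *The function $\varphi$ has no zeros, and for every finite set of points $\omega_j\in\mathbb R^d$ the Hermitian matrix $\big(1/\varphi(\omega_j-\omega_l)\big)_{j,l}$ has at most one positive eigenvalue.*

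(v) *$k$ is the density of $x_0+Z$, where $x_0\in\mathbb R^d$ and $Z$ is of type A or of type B.*

**4. Proof of the classification.** By Lemma 3.1 and Section 2, each of (i) and (ii) is equivalent to root-convexity. Statement (iii) is equivalent to closure under geometric means, and implies the first two. It remains to show that root-convexity implies (iv), that (iv) implies (v), and that (v) implies closure under geometric means. These are Propositions 4.3, 4.4 and 4.5.

We first pass to periodic functions. Fix an integer $m\ge1$. Let $\mathbb T=\mathbb R^d/(2\pi m\mathbb Z)^d$ carry its uniform probability, and let $\Gamma=m^{-1}\mathbb Z^d$. Put

$$e_\omega(x)=e^{-i\omega\cdot x},\qquad \hat f(\omega)=\int_{\mathbb T}f(x)e^{i\omega\cdot x}\,dx,\quad\omega\in\Gamma,$$

with the same convention for measures on $\mathbb T$. Then $k*e_\omega=\varphi(\omega)e_\omega$.

LEMMA 4.1. *Let $\mathscr P_k$ be root-convex. Let $\theta,\theta'$ be nonnegative continuous functions on $\mathbb T$, and put $w=(\sqrt{k*\theta}+\sqrt{k*\theta'})^2$. Then $\hat w=\varphi\hat\eta$ on $\Gamma$ for some finite nonnegative measure $\eta$ on $\mathbb T$.*

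PROOF. See the Appendix.

LEMMA 4.2. *If $\mathscr P_k$ is root-convex, then*

$$|\varphi(\omega+\omega')|\ge\tfrac1{50}\,|\varphi(\omega)|\,|\varphi(\omega')|,\qquad\omega,\omega'\in\mathbb R^d. \tag{4.1}$$

*In particular, $\varphi$ has no zeros.*

PROOF. Since $m$ is arbitrary and $\varphi$ is continuous, we may take $\omega,\omega'\in\Gamma\setminus\{0\}$. Put $a=|\varphi(\omega)|$, $a'=|\varphi(\omega')|$ and

$$w_{s,t}(x)=\Big(\sqrt{1+a\cos(\omega\cdot x+s)}+\sqrt{1+a'\cos(\omega'\cdot x+t)}\Big)^2 .$$

The function $1+a\cos(\omega\cdot x+s)$ is the convolution of $k$ with $1+\cos(\omega\cdot x+s')$ for a suitable phase $s'$, and similarly for $\omega'$. Lemma 4.1 therefore gives

$$|\hat w_{s,t}(\omega+\omega')|\le|\varphi(\omega+\omega')|\,\hat w_{s,t}(0)\le4|\varphi(\omega+\omega')| .$$

On the other hand, averaging over the phases,

$$\frac1{4\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}w_{s,t}\,e^{i(s+t)}\,ds\,dt=2c(a)c(a')\,e_{\omega+\omega'},$$

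where

$$c(a)=\frac1{2\pi}\int_0^{2\pi}\sqrt{1+a\cos s}\,\cos s\,ds=\frac1{2\pi}\int_0^{2\pi}\frac{a\cos^2s}{1+\sqrt{1+a\cos s}}\,ds\ge\frac a5 .$$

Taking Fourier coefficients at $\omega+\omega'$ yields (4.1). As $\varphi$ does not vanish near the origin, iteration shows that it vanishes nowhere. □

Inequality (4.1) provides a Banach algebra in which the facet argument of Proposition 2.4 can be carried out. From now on $\psi=1/\varphi$.

PROPOSITION 4.3. *If $\mathscr P_k$ is root-convex, then* (iv) *holds.*

PROOF. Let $W$ be the space of real continuous functions on $\mathbb T$ with

$$\|f\|=50\sum_{\omega\in\Gamma}|\psi(\omega)\hat f(\omega)|<\infty .$$

By (4.1) and $|\psi|\ge1$, this is a Banach algebra under pointwise multiplication. It contains the real trigonometric polynomials. The deconvolution operator

$$Df=\sum_{\omega\in\Gamma}\psi(\omega)\hat f(\omega)e_\omega$$

is a Banach space isomorphism of $W$ onto $A(\mathbb T)$, the space of real functions with absolutely summable Fourier coefficients. It commutes with translations, and $k*Df=f$. Lemma 4.1 gives the following rule for $f,g\in W$:

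$$Df\ge0,\quad Dg\ge0,\quad w=(\sqrt f+\sqrt g)^2\in W\quad\Longrightarrow\quad Dw\ge0. \tag{4.2}$$

*Step 1: a boundary point with an invertible square root.* Let $u(x)=\sum_{i=1}^d(1-\cos(x_i/m))$, which vanishes only at the origin of $\mathbb T$. Put $f_t=e^{-tu}\in W$ for $t\ge0$. Then $Df_0=1$, and $\min Df_t$ is continuous in $t$.

Suppose $Df_t\ge0$ for all $t$. Then $|\hat f_t(\omega)|\le|\varphi(\omega)|\hat f_t(0)$. But $\hat f_t(\omega)/\hat f_t(0)\to1$ as $t\to\infty$, so $|\varphi|=1$ on $\Gamma$. This contradicts the Riemann–Lebesgue lemma.

Hence $\min Df_t=0$ for some $t$. Let $F$ be a translate of this $f_t$ with $DF(0)=0$, and put $f=F+\varepsilon\,k*u$ with $\varepsilon>0$. Then $Df=DF+\varepsilon u$ is zero at the origin and positive elsewhere. For small $\varepsilon$ the logarithmic series of $1+\varepsilon F^{-1}(k*u)$ converges in $W$. Thus $f$ is the exponential of an element of $W$, and $r=\sqrt f$ is an invertible element of $W$.

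*Step 2: a second-order condition.* Put $\ell(g)=Dg(0)$, a continuous linear functional on $W$. We claim that for $g\in W$,

$$\ell(rg)=0\quad\Longrightarrow\quad\ell(g^2)\le0. \tag{4.3}$$

Suppose first that $D(rg)$ vanishes in an open neighborhood of the origin. Outside that neighborhood $Df$ is bounded away from zero. So $D(f\pm trg)\ge0$ for small $t$. The binomial series gives, in $W$,

$$(\sqrt{f+trg}+\sqrt{f-trg})^2=2f+2f\sqrt{1-t^2g^2/f}=4f-t^2g^2+O(t^4).$$

By (4.2) and $\ell(f)=0$, we obtain $\ell(g^2)\le0$.

In $A(\mathbb T)$, the functions vanishing near a point are dense among the functions vanishing at that point [Rudin (1962), Section 2.6]. Since $r$ is invertible, $g\mapsto D(rg)$ is an isomorphism of $W$ onto $A(\mathbb T)$. So (4.3) follows by continuity.

*Step 3.* Extend $\ell$ linearly to complex functions. Applying (4.3) to real and imaginary parts shows that $\ell(|g|^2)\le0$ whenever $\ell(rg)=0$. For $g=\sum c_je_{\omega_j}$ with $\omega_j\in\Gamma$,

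$$\ell(|g|^2)=\sum_{j,l}c_j\bar c_l\,\psi(\omega_j-\omega_l).$$

This Hermitian form is nonpositive on a subspace of codimension at most one, so it has at most one positive eigenvalue. Since $m$ is arbitrary and $\psi$ is continuous, the same holds for arbitrary $\omega_j\in\mathbb R^d$. □

The structure of Hermitian functions with finitely many squares of one sign is classical and goes back to Kreĭn [see Sasvári (1994)]. We derive the case we need from the following theorem of Naĭmark (1963).

*Let $\mathscr K$ be a complex Hilbert space, and let $\Pi=\mathbb C\oplus\mathscr K$ carry the form $[(a,x),(a',x')]=a\overline{a'}-\langle x,x'\rangle$. Then any commuting family of bounded invertible operators on $\Pi$ that preserve this form has a common eigenvector $\xi\ne0$ with $[\xi,\xi]\ge0$.*

We also use an elementary fact: the form cannot be nonnegative on a two-dimensional subspace of $\Pi$, because such a subspace contains a nonzero vector of $\mathscr K$.

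PROPOSITION 4.4. *Statement* (iv) *implies* (v).

PROOF. On the complex span of $\{e_\omega:\omega\in\mathbb R^d\}$ define a Hermitian form by $[e_\omega,e_{\omega'}]=\psi(\omega-\omega')$. Write $\mathbf 1=e_0$. Since $[\mathbf 1,\mathbf 1]=1$, (iv) shows that the form is nonpositive on the orthogonal complement of $\mathbf 1$. Hence

$$\|u\|^2=2|[u,\mathbf 1]|^2-[u,u]$$

defines a Hilbert seminorm with $|[u,v]|\le\|u\|\,\|v\|$. Factoring out its kernel and completing, we obtain a space $\Pi$ as above. The map $\omega\mapsto e_\omega\in\Pi$ is continuous because $\psi$ is.

Multiplication by $e_\omega$ preserves the form. It is bounded, since $\|e_\omega u\|^2=2|[u,e_{-\omega}]|^2-[u,u]$. It therefore extends to a commutative group of operators $U_\omega$ on $\Pi$.

By Naĭmark's theorem, $U_\omega\xi=\lambda(\omega)\xi$ for some $\xi\ne0$ with $[\xi,\xi]\ge0$. Necessarily $[\xi,\mathbf 1]\ne0$. The function $\lambda$ is multiplicative, and it is continuous because $\lambda(\omega)[\xi,\mathbf 1]=[\xi,e_{-\omega}]$. Thus

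$$\lambda(\omega)=\exp(b\cdot\omega-ix_0\cdot\omega)\qquad\text{for some } b,x_0\in\mathbb R^d .$$

Put $V_\omega=e^{ix_0\cdot\omega}U_\omega$, so that $V_\omega\xi=e^{b\cdot\omega}\xi$. Let $Z$ have density $k(x_0+\cdot)$. The reciprocal of its characteristic function is

$$\psi_0(\omega)=e^{ix_0\cdot\omega}\psi(\omega)=[V_\omega\mathbf 1,\mathbf 1].$$

*Case $b=0$.* If $\sum c_j=0$, then $u=\sum c_jV_{\omega_j}\mathbf 1$ is orthogonal to $\xi$. If $[u,u]$ were positive, $u$ and $\xi$ would span a two-dimensional nonnegative subspace. Hence

$$\sum_{j,l} c_j\bar c_l\,\psi_0(\omega_j-\omega_l)\le0\qquad\text{whenever }\sum c_j=0 .$$

So $\psi_0-1$ is continuous, Hermitian, conditionally negative definite and zero at the origin. By Schoenberg's theorem [see Berg and Forst (1975)], there is a Lévy process such that $L_t$ has characteristic function $e^{-t(\psi_0-1)}$. The characteristic function of $L_\tau$ is then $1/\psi_0$, so $Z$ is of type A.

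*Case $b\ne0$.* Invariance of the form gives $[\xi,\xi]=0$. Complex conjugation of trigonometric polynomials extends to an antilinear isometry $J$ of $\Pi$, with

$$[Ju,Jv]=\overline{[u,v]},\qquad V_\omega J=JV_{-\omega}.$$

Therefore $\xi'=J\xi$ satisfies $[\xi',\xi']=0$ and $V_\omega\xi'=e^{-b\cdot\omega}\xi'$. The vectors $\xi$ and $\xi'$ are linearly independent. The form cannot vanish on their span $E$, so $[\xi,\xi']\ne0$. Thus $E$ has signature $(1,1)$, we have $\Pi=E\oplus E^\perp$, and $E^\perp$ is invariant and nonpositive.

Write $\mathbf 1=a\xi+a'\xi'+\zeta$ with $\zeta\in E^\perp$, and put $c=a\overline{a'}[\xi,\xi']$. Then

$$\psi_0(\omega)=c\,e^{b\cdot\omega}+\bar c\,e^{-b\cdot\omega}+[V_\omega\zeta,\zeta].$$

The function $-[V_\omega\zeta,\zeta]$ is continuous and positive definite. By Bochner's theorem it equals $M\varphi_Y(\omega)$, with $M\ge0$ and $\varphi_Y$ a characteristic function. At $\omega=0$ we find $2\operatorname{Re}c=1+M$. Hence $c=|c|e^{i\gamma}$ with $|\gamma|<\pi/2$, and

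$$\psi_0(\omega)=(1+M)\frac{\cosh(b\cdot\omega+i\gamma)}{\cos\gamma}-M\varphi_Y(\omega). \tag{4.4}$$

This is (3.2) with $\rho=M/(1+M)$ and $H=Sb$, where $S$ has density (3.1). In particular, $Z$ lies on the line $\mathbb Rb$ with probability at least $1-\rho$. Since $Z$ has a density, $d=1$. Changing the signs of $b$ and $\gamma$ if necessary, we conclude that $Z$ is of type B. □

The last implication uses two classical ideas: the description of potentials by excessivity [Berg and Forst (1975)], and the stability of Stieltjes functions under geometric means [Schilling, Song and Vondraček (2012), Chapter 7]. For type B we need, in addition, a lower bound on the representing measure.

PROPOSITION 4.5. *Under* (v), *$\sqrt{fg}\in\mathscr C_k$ for all $f,g\in\mathscr C_k$.*

PROOF. A shift of $k$ does not change the model, so take $x_0=0$.

*Type A.* Let $\mu_t$ be the law of $L_t$, so that $k=\int_0^\infty e^{-s}\mu_s\,ds$ as measures. We claim that a nonnegative $f\in L_1$ lies in $\mathscr C_k$ if and only if

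$$e^{-t}\mu_t*f\le f\quad\text{a.e., for every }t>0. \tag{4.5}$$

Necessity follows from $e^{-t}\mu_t*k=\int_t^\infty e^{-s}\mu_s\,ds$. Conversely, under (4.5) the function $\theta_t=(f-e^{-t}\mu_t*f)/t$ is nonnegative and integrable, and

$$k*\theta_t=\frac1t\int_0^te^{-s}\mu_s*f\,ds\to f\quad\text{in }L_1\text{ as }t\downarrow0 .$$

Since $\mathscr C_k$ is closed, the claim follows. By the Cauchy–Schwarz inequality, (4.5) passes from $f$ and $g$ to $\sqrt{fg}$.

*Type B.* After rescaling the line, the density of $H_j$ is

$$\kappa(x)=\frac{c\,e^{\beta x}}{1+e^x},\qquad\beta=\frac12-\frac\gamma\pi\in(0,1),$$

with $c$ a normalizing constant. Let $f\in L_1$ be nonnegative. By (3.2), the equation $f=k*\theta$ is equivalent to $f=\kappa*((1-\rho)\theta+\rho\,\nu*f)$. Hence

$$f\in\mathscr C_k\iff f=\kappa*\eta\ \text{ for a finite measure }\eta\ge\rho\,\nu*f. \tag{4.6}$$

For a nonnegative measure $\eta$ on $\mathbb R$, let $\sigma$ be the image of $e^{(1-\beta)y}d\eta(y)$ under $y\mapsto e^y$. Then

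$$\kappa*\eta(x)=c\,e^{\beta x}F(e^x),\qquad F(z)=\int_{(0,\infty)}\frac{d\sigma(t)}{t+z}. \tag{4.7}$$

The densities of the absolutely continuous parts are related by $\sigma^{ac}(t)=t^{-\beta}\eta^{ac}(\log t)$.

Let $f=\kappa*\eta_1$ and $g=\kappa*\eta_2$ be nonzero elements of $\mathscr C_k$, with corresponding $\sigma_1,\sigma_2$ and $F_1,F_2$. Each $F_j$ is holomorphic off $(-\infty,0]$, is positive on $(0,\infty)$, and maps the upper half-plane into the lower one and conversely. With principal roots, $G=\sqrt{F_1}\sqrt{F_2}$ has the same three properties. Every such function has a representation

$$G(z)=a+\int_{[0,\infty)}\frac{d\sigma(t)}{t+z},\qquad a\ge0,\ \sigma\ge0$$

[Schilling, Song and Vondraček (2012), Chapter 7]. Along the positive axis, $F_j(z)\to0$ as $z\to\infty$ and $zF_j(z)\to0$ as $z\downarrow0$. The same then holds for $G$, so $a=0$ and $\sigma(\{0\})=0$. By (4.7), $\sqrt{fg}=\kappa*\eta$ for a nonnegative measure $\eta$, which is finite because $\sqrt{fg}$ is integrable.

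Since $\sin^2((\alpha_1+\alpha_2)/2)\ge\sin\alpha_1\sin\alpha_2$, we have

$$(\operatorname{Im}G)^2\ge\operatorname{Im}F_1\cdot\operatorname{Im}F_2$$

on the upper half-plane. Now $-\pi^{-1}\operatorname{Im}G(-t+i\varepsilon)$ is the Poisson integral of $\sigma$. By Fatou's theorem it tends to $\sigma^{ac}(t)$ for almost every $t$ as $\varepsilon\downarrow0$, and likewise for $F_1$ and $F_2$. Thus $\sigma^{ac}\ge\sqrt{\sigma_1^{ac}\sigma_2^{ac}}$. Consequently

$$\eta^{ac}\ge\sqrt{\eta_1^{ac}\eta_2^{ac}}\ge\rho\sqrt{(\nu*f)(\nu*g)}\ge\rho\,\nu*\sqrt{fg}.$$

By (4.6), $\sqrt{fg}\in\mathscr C_k$. □

This completes the proof of Theorem 3.2.

**5. Examples.** The theorem yields a quick necessary condition. For type A, the Lévy–Khintchine formula gives

$$|\psi(\omega)|\le C(1+|\omega|^2),\qquad\operatorname{Re}\big(e^{ix_0\cdot\omega}\psi(\omega)\big)\ge1. \tag{5.1}$$

For type B, (4.4) shows that $|\psi(\omega)|e^{-b|\omega|}$ has a finite positive limit as $|\omega|\to\infty$.

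EXAMPLE 1 (Common error laws). Exponential, Laplace and Linnik errors are of type A. The Lévy process is, respectively, a drift, a Brownian motion and a symmetric stable process. The hyperbolic secant law is of type B with $\rho=0$. The Cauchy law is also of type B, because

$$e^{|\omega|}=2\cosh\omega-e^{-|\omega|}$$

is (4.4) with $M=b=1$, $\gamma=0$ and $Y$ Cauchy.

Uniform errors fail because $\varphi$ has zeros. The following laws fail both growth conditions:

- the Gaussian law, and every symmetric stable law of index other than one;
- the logistic law, for which $\psi(\omega)=\sinh(\pi\omega)/(\pi\omega)$;
- Student's law with $r\ne1$ degrees of freedom, for which $\psi(\omega)$ is of order $|\omega|^{(1-r)/2}e^{\sqrt r|\omega|}$.

A gamma law of shape $a$ has $\psi(\omega)=(1-i\omega)^a$. For $a<1$ it is of type A, with a tempered stable subordinator. For $a>1$ the argument $x_0\omega-a\arctan\omega$ leaves $(-\pi/2,\pi/2)$ whatever $x_0$ is, contradicting (5.1). In dimension $d\ge2$ only type A is available, so the multivariate Cauchy law fails.

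EXAMPLE 2 (Scale mixtures). Taking logarithms turns scale mixtures on $(0,\infty)$ into location mixtures and preserves root-convexity. Decreasing densities correspond to errors $\log U$ with $U$ uniform, which are of type A. Half-Cauchy scale mixtures correspond to hyperbolic secant errors, which are of type B. The $r$-monotone densities have $\psi(\omega)=\prod_{j=1}^r(1+i\omega/j)$ and violate (5.1) for $r\ge2$. Mixtures of exponentials have $|\psi(\omega)|^2=\sinh(\pi\omega)/(\pi\omega)$ and fail both growth conditions.

EXAMPLE 3 [The four models of Patilea (2001)]. Only the monotone model is root-convex. By Corollary 2.2, the squared rate $n^{-2/3}$ in his Corollary 5.6 holds for the Hellinger distance itself, under the same assumptions.

For power series mixtures with coefficients $a_x>0$ and parameter set $[0,M]$, take $g(x)=a_xM^x$ and $f(x)=g(x)(1+2^{-x-1})$. By the binomial series, $(\sqrt f+\sqrt g)^2/a_x$ is the moment sequence of a signed measure on $[0,M]$ with a negative atom at $M/4$. Moments determine such a measure, so $(\sqrt f+\sqrt g)^2\notin\mathscr C$.

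For decreasing failure rates, let $f$ and $g$ have hazard rate one on $[0,1]$, and hazard rates $1$ and $1/2$ afterwards. Then $(\sqrt f+\sqrt g)^2/4$ equals $e^{-x}$ on $[0,1]$ and has mass $e^{-1}-\delta$ on $(1,\infty)$, with $\delta>0$. After normalization its hazard rate on $[0,1]$ is $1/(1-\delta e^x)$, which increases.

The linear model $(1+\theta x)/2$ is excluded by Proposition 2.4, since its likelihood ratios take infinitely many values.

We end with two consequences for the nonparametric MLE. For totally positive kernels its uniqueness is studied by Lindsay and Roeder (1993). The next result does not use total positivity, and applies to the Cauchy kernel.

COROLLARY 5.1. *Let $k$ be continuous, vanish at infinity and satisfy* (v). *Then for every sample the MLE of the mixing distribution is unique. If two samples of size $n$ differ in at most $j$ observations, their fitted densities satisfy*

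$$h^2(\hat p,\hat p')\le j/n .$$

PROOF. A MLE exists by vague compactness of the subprobabilities. All elements of $\mathscr C_k$ are continuous, so root-convexity holds pointwise. Inequality (1.1) holds for $(Q_n,\hat p)$, being the first-order condition for a maximum. Hence the proof of (a) $\Rightarrow$ (b) $\Rightarrow$ (c) in Proposition 2.1 applies to two empirical distributions, with their affinity computed relative to counting measure. That affinity is at least $1-j/n$, which gives the bound. Taking $j=0$ shows that $\hat p$ is unique. It determines the mixing distribution because $\varphi$ has no zeros. □

COROLLARY 5.2. *Let $q$ be any density on $\mathbb R$ with bounded support. With the Hellinger distance taken over the whole line, $h^2(\hat p,p_0)$ is $O_{\mathbf P}(n^{-4/5})$ for Laplace location mixtures and $O_{\mathbf P}(n^{-1}\log^2n)$ for Cauchy location mixtures.*

PROOF. Let $I$ be a compact interval supporting $Q$. Along vaguely convergent mixing subprobabilities, the mixtures converge uniformly on $I$. So $\int\log p\,dQ$ attains a finite maximum at some $p_0\in\mathscr P_k$. This density is bounded away from zero on $I$. The bracketing entropy in (2.3) is therefore controlled by the supremum-norm entropy of $\mathscr P_k$ on $I$.

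For $k(x)=e^{-|x|}/2$, the functions $x^2/4-p(x)$ are convex, uniformly bounded and uniformly Lipschitz on $I$. Their entropy is $O(u^{-1/2})$ [Bronshtein (1976)]. Standard Cauchy mixtures extend to uniformly bounded holomorphic functions on $|\operatorname{Im}z|<1/2$. Their entropy on $I$ is $O(\log^2(1/u))$ [Kolmogorov and Tikhomirov (1961)]. Now apply Corollary 2.2. □

The Cauchy case shows what is gained over $h_0$. The data stay in $I$, while every fitted density has heavy tails, and the bound controls those tails at the same rate.

Theorem 3.2 concerns (1.2) and (1.3) with constant one. We have not determined which of the excluded kernels satisfy them with a larger constant.

## APPENDIX

PROOF OF LEMMA 3.1. Any sequence of probabilities $\theta_j$ has a subsequence converging vaguely to a subprobability $\theta$. Along it, $k*\theta_j\to k*\theta$ in $L_1$ on bounded sets. Indeed, this is clear for continuous $k$ with compact support, and follows in general by approximating $k$ in $L_1$. If $k*\theta_j$ converges in $L_1(\mathbb R^d)$, its limit is therefore $k*\theta$, and $\theta$ has mass one. So $\mathscr P_k$ is closed.

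Let $q$ be a density bounded by an element of $\mathscr C_k$. Then $K_*=\inf_{p\in\mathscr P_k}K(q,p)$ is finite. Choose a minimizing sequence $p_j$ that converges almost everywhere to some $f=k*\theta$, of mass $a\le1$. Fatou's lemma, applied to the nonnegative functions $q\log(q/p_j)-q+p_j$, shows that $a>0$ and

$$K(q,f/a)+(a-1-\log a)\le K_* .$$

The term in parentheses is nonnegative. Hence $f/a$ minimizes $K(q,\cdot)$ over $\mathscr P_k$, and is pseudo-true. □

PROOF OF LEMMA 4.1. Regard $\theta$ and $\theta'$ as periodic functions on $\mathbb R^d$. For an integer $R$ let $B=[0,2\pi mR)^d$, with volume $|B|$. The functions $f_R=k*(\theta\mathbb 1_B)$ and $g_R=k*(\theta'\mathbb 1_B)$ belong to $\mathscr C_k$. By dominated convergence, as $R\to\infty$,

$$\|f_R-(k*\theta)\mathbb 1_B\|_1\le\|\theta\|_\infty\int k(y)\,|B\,\triangle\,(B+y)|\,dy=o(|B|),$$

and likewise for $g_R$. Since $(\sqrt a-\sqrt b)^2\le|a-b|$, the functions $\sqrt{f_R}+\sqrt{g_R}$ and $\sqrt w\,\mathbb 1_B$ differ by $o(|B|^{1/2})$ in $L_2$. Both have norm $O(|B|^{1/2})$. Thus $w_R=(\sqrt{f_R}+\sqrt{g_R})^2$ satisfies $\|w_R-w\mathbb 1_B\|_1=o(|B|)$.

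By root-convexity, $w_R=k*\eta_R$ for a finite nonnegative measure $\eta_R$. The images of $\eta_R/|B|$ on $\mathbb T$ have bounded mass. Let $\eta$ be a weak limit along a subsequence. For $\omega\in\Gamma$, along that subsequence,

$$\hat w(\omega)=\lim\frac1{|B|}\int w_R(x)e^{i\omega\cdot x}\,dx=\varphi(\omega)\lim\frac1{|B|}\int e^{i\omega\cdot y}\,d\eta_R(y)=\varphi(\omega)\hat\eta(\omega).\qquad\square$$

## REFERENCES

[1] BARBER, R. F. and SAMWORTH, R. J. (2021). Local continuity of log-concave projection, with applications to estimation under model misspecification. *Bernoulli* **27** 2437–2472.

[2] BERG, C. and FORST, G. (1975). *Potential Theory on Locally Compact Abelian Groups*. Springer, Berlin.

[3] BRONSHTEIN, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Math. J.* **17** 393–398.

[4] CSISZÁR, I. and MATÚŠ, F. (2003). Information projections revisited. *IEEE Trans. Inform. Theory* **49** 1474–1490.

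[5] EGGERMONT, P. P. B. and LARICCIA, V. N. (2000). Maximum likelihood estimation of smooth monotone and unimodal densities. *Ann. Statist.* **28** 922–947.

[6] JANKOWSKI, H. K. and WELLNER, J. A. (2009). Estimation of a discrete monotone distribution. *Electron. J. Stat.* **3** 1567–1605.

[7] KLEBANOV, L. B., MANIYA, G. M. and MELAMED, I. A. (1984). A problem of Zolotarev and analogs of infinitely divisible and stable distributions in a scheme for summing a random number of random variables. *Theory Probab. Appl.* **29** 791–794.

[8] KLEIJN, B. J. K. and VAN DER VAART, A. W. (2006). Misspecification in infinite-dimensional Bayesian statistics. *Ann. Statist.* **34** 837–877.

[9] KOLMOGOROV, A. N. and TIKHOMIROV, V. M. (1961). ε-entropy and ε-capacity of sets in functional spaces. *Amer. Math. Soc. Transl. Ser. 2* **17** 277–364.

[10] LARDY, T., GRÜNWALD, P. and HARREMOËS, P. (2024). Reverse information projections and optimal e-statistics. *IEEE Trans. Inform. Theory* **70**. arXiv:2306.16646.

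[11] LINDSAY, B. G. and ROEDER, K. (1993). Uniqueness of estimation and identifiability in mixture models. *Canad. J. Statist.* **21** 139–147.

[12] MARSHALL, A. W. (1970). Discussion of Barlow and van Zwet's paper. In *Nonparametric Techniques in Statistical Inference* (M. L. Puri, ed.) 174–176. Cambridge Univ. Press.

[13] NAĬMARK, M. A. (1963). On commuting unitary operators in spaces with indefinite metric. *Acta Sci. Math. (Szeged)* **24** 177–189.

[14] OHARA, A. and ISHI, H. (2018). Doubly autoparallel structure on the probability simplex. In *Information Geometry and Its Applications* 323–334. Springer, Cham.

[15] PATILEA, V. (2001). Convex models, MLE and misspecification. *Ann. Statist.* **29** 94–123.

[16] RUDIN, W. (1962). *Fourier Analysis on Groups*. Interscience, New York.

[17] SASVÁRI, Z. (1994). *Positive Definite and Definitizable Functions*. Akademie Verlag, Berlin.

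[18] SCHILLING, R. L., SONG, R. and VONDRAČEK, Z. (2012). *Bernstein Functions*, 2nd ed. De Gruyter, Berlin.

[19] VAN DE GEER, S. (2000). *Empirical Processes in M-estimation*. Cambridge Univ. Press.
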